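# A Short Proof of Richter's Theorem on the Two-Criterial Dynamic Lot Size Problem

Claude

*Autonomous unpublished manuscript*

The uncapacitated single-item lot size model without backlogging is considered for positive, time-constant set-up and holding costs. Richter showed that the values of all solutions which are efficient with respect to total cost and total stock can be obtained by minimizing weighted sums of the two objectives. A short self-contained proof is given, which covers every efficient solution. It rests on one operation: the cumulative production levels of two solutions are sorted and dealt alternately to two new solutions.

## 1. The problem

The dynamic lot size model of Wagner and Whitin [11] balances set-up costs against holding costs. Richter [8] added the total stock as a second criterion and proved that a complete set of efficient solutions can be derived from one-criterial models with weighted objectives. This is a special property of the model, since in discrete problems weighted sums may miss efficient solutions.

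Behind the result lies the fact that the minimal stock is a convex function of the number of set-ups. Several approaches to it are known. Richter follows the solutions of the Wagner–Whitin recursion through their stability regions. Aghezzaf and Wolsey [2] prove an integrality theorem for lot size polyhedra with a prescribed number of set-ups, and linear programming is also used in [4] for a related interval problem. Van Hoesel and Wagelmans [7], the closest later work on the model, describe how the optimal production periods change with their number. They obtain convexity results and treat the determination of all efficient solutions. (The descriptions of [2] and [7] rely on their abstracts.)

The shortest earlier argument known to me is the one for paths in Monge graphs [1], [3]; see [12, Section 3] for a streamlined version and [5] for a recent treatment. Applied to lot sizing it has four steps:

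1. Solutions are reduced to paths by the zero-inventory property.
2. The Monge inequality is verified for the arc lengths.
3. A pair of nested arcs is located at the right positions in two paths.
4. The tails of these paths are exchanged.

In this paper all four steps are replaced by Lemma 1. It applies to arbitrary feasible solutions and needs no separate treatment of ties or of periods without demand. Its only estimate is that two entries of a list add up to at least the sum of the two smallest.

The ingredients have precedents. Splitting an ordered list into odd and even positions is the classical way of checking Ghouila-Houri's criterion [6] for interval matrices, and it is the sorting operation of [10, Chapter 14]. The cost of rounding numbers upwards is treated by the Monge inequality in [9]. The passage from convexity to a suitable weight is standard [1], [3]. The contribution claimed here is only the resulting proof of Richter's theorem.

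Let demands $d_1,\dots,d_T\ge 0$ and costs $c,h>0$ be given. The demands are assumed not all zero, since otherwise there is only one feasible solution. Production figures $x_t$ and stocks $y_t$ are *feasible* if

$$y_t=y_{t-1}+x_t-d_t,\quad x_t\ge0,\quad y_t\ge 0\quad (t=1,\dots,T),\qquad y_0=y_T=0. \tag{1}$$

With $N=\sum_t \operatorname{sign}x_t\ge 1$ denoting the number of set-ups, the two criteria are

$$F_1=cN+h\sum_{t=1}^T y_t\to\min,\qquad F_2=\sum_{t=1}^T y_t\to\min. \tag{2}$$

One solution *dominates* another if it is no worse in either criterion, and *strongly dominates* it if it is also better in one. A feasible solution is *efficient* if no feasible solution strongly dominates it.

For $c'\ge0$ and $h'>0$ let $M(c',h')$ be the problem of minimizing $c'N+h'F_2$ subject to (1). Minimizing $aF_1+(1-a)F_2$ is then the problem

$$M(ac,\;ah+1-a). \tag{3}$$

The aim is to show that the efficient solutions are exactly the optimal solutions of (3) for $0\le a<1$. This is Theorem 1, and its proof uses only Lemmas 1 and 2. Theorems 2 and 3 then recover the further statements of [8, Section 3] in the form given there.

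## 2. Convexity of the minimal stock

Let $D_t=d_1+\dots+d_t$ and $X_t=x_1+\dots+x_t$, so that $y_t=X_t-D_t$. A feasible solution is the same thing as a sequence

$$0=X_0\le X_1\le\dots\le X_T=D_T\quad\text{with}\quad X_t\ge D_t\ \text{ for all } t.$$

Such a sequence will be called a *plan*, and its distinct values its *levels*. A plan $X$ has exactly $N(X)+1$ levels, the lowest being $0$ and the highest $D_T$.

**Lemma 1:** *Let $n$ be an integer and let $X,X'$ be plans with $N(X)+N(X')\le 2n$. Then there are plans $U,V$ with at most $n$ set-ups each such that $F_2(U)+F_2(V)\le F_2(X)+F_2(X')$.*

**Proof:** Write the levels of $X$ and of $X'$ in one list $z_1\le z_2\le\dots\le z_p$, entering common levels twice. Then $p\le 2n+2$. Let $U_t$ be the least entry $\ge D_t$ in an odd position, and $V_t$ the least entry $\ge D_t$ in an even position. The list begins with $0,0$ and ends with $D_T,D_T$, so $U$ and $V$ are well defined and are plans. Each has at most $n+1$ levels.

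For a given $t$, the first two entries $\ge D_t$ are neighbours in the list, so they are $U_t$ and $V_t$ in some order. The numbers $X_t$ and $X'_t$ are also entries $\ge D_t$, in two different positions. Hence

$$U_t+V_t\le X_t+X'_t .$$

Subtracting $2D_t$ and summing over $t$ gives the statement. ∎

**Example:** For the demands $(3,2,1)$ used in [8], producing everything at once gives the levels $0,6$ and the stock $4$. Producing in every period gives the levels $0,3,5,6$ and the stock $0$. The common list $0,0,3,5,6,6$ is dealt into $0,3,6$ and $0,5,6$. The new plans have two set-ups each, and their stocks are $1$ and $2$.

For $n\ge1$ let

$$H(n)=\min\{F_2(X): N(X)\le n\},\qquad \delta_n=H(n)-H(n+1)\ge 0,$$

and put $\delta_0=\infty$. The minimum is attained, because the plans with at most $n$ set-ups form a nonempty finite union of compact polytopes.

**Lemma 2:** *The inequalities $\delta_1\ge\delta_2\ge\dots$ hold. A plan with $n$ set-ups and stock $H(n)$ is optimal for $M(\lambda,1)$ for every real $\lambda$ with $\delta_n\le\lambda\le\delta_{n-1}$.*

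**Proof:** For $n\ge2$, Lemma 1 applied to plans attaining $H(n-1)$ and $H(n+1)$ gives $2H(n)\le H(n-1)+H(n+1)$, that is, $\delta_n\le\delta_{n-1}$.

The increments $\lambda-\delta_k$ of the sequence $\lambda k+H(k)$ are therefore nonpositive for $k<n$ and nonnegative for $k\ge n$. Thus any plan $Z$, with $k$ set-ups say, satisfies

$$\lambda k+F_2(Z)\ge\lambda k+H(k)\ge\lambda n+H(n).\qquad ∎$$

## 3. Characterization of all efficient solutions

Problem (3) has the same optimal solutions as $M(\lambda,1)$ with $\lambda=ac/(ah+1-a)$. As $a$ runs through $[0,1)$, this ratio increases from $0$ and runs through $[0,c/h)$.

**Theorem 1:** *A feasible solution of (1) is efficient for (2) if and only if it is optimal for (3) with some $a\in[0,1)$.*

**Proof:** Let $X$ be efficient and $n=N(X)$. Then $F_2(X)=H(n)$, since otherwise a plan attaining $H(n)$ would have less stock and lower cost. By Lemma 2, $X$ is optimal for $M(\delta_n,1)$.

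It remains to see that $\delta_n<c/h$. A plan attaining $H(n+1)$ has stock $F_2(X)-\delta_n$ and cost at most $F_1(X)+c-h\delta_n$. If $\delta_n\ge c/h$, this plan would strongly dominate $X$.

Conversely, for $0<a<1$ a minimizer of $aF_1+(1-a)F_2$ is efficient because both weights are positive. For $a=0$ the minimizer is $x=d$. It is efficient because it is the only solution without stock. ∎

The efficient values can now be listed. Let $m$ be the number of periods with positive demand, and for $n=1,\dots,m$ let $X^n$ be any plan attaining $H(n)$. Let $s$ be the least index with $\delta_s<c/h$.

**Theorem 2:** *The index $s$ satisfies $1\le s\le m$, and the following statements hold.*

*(i) Each $X^n$ has exactly $n$ set-ups and is optimal for $M(\lambda,1)$ with some $\lambda>0$. For $n\ge s$ it is optimal for (3) with some $a\in(0,1)$.*

*(ii) The pairs $(F_1,F_2)$ of efficient solutions are exactly $(cn+hH(n),\,H(n))$ for $n=s,\dots,m$.*

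*(iii) Every plan is dominated by one of $X^s,\dots,X^m$. The plan $X^s$ minimizes $F_1$ and dominates every optimal solution of $M(c',h')$ with $c'/h'\ge c/h$.*

**Proof:** The only plan without stock has $m$ set-ups. Hence $H(n)=0$ exactly for $n\ge m$, and $\delta_{m-1}>0=\delta_m$. It follows that $s\le m$ and, by Lemma 2, that $\delta_{n-1}>0$ for all $n\le m$.

(i) Since $\delta_{n-1}>0$, the plan $X^n$ cannot have fewer than $n$ set-ups. The interval $[\delta_n,\delta_{n-1}]$ contains a positive $\lambda$, which for $n\ge s$ can be taken below $c/h$. Now Lemma 2 applies.

(ii) The plans $X^s,\dots,X^m$ are efficient by (i) and Theorem 1. The proof of Theorem 1 shows that an efficient plan with $n$ set-ups has stock $H(n)$ and that $\delta_n<c/h$, so $n\ge s$. If $n>m$, its stock would be zero, which forces $n=m$, a contradiction.

(iii) A plan with $k\ge s$ set-ups is dominated by $X^{\min(k,m)}$. Since $\delta_s<c/h\le\delta_{s-1}$, Lemma 2 shows that $X^s$ minimizes $F_1$. It therefore dominates every plan with $k\le s$ set-ups, whose stock is at least $H(k)\ge H(s)$. Finally, for $\mu\ge c/h$ the sequence $\mu k+H(k)$ is strictly increasing from $k=s$ on, so optimal solutions of $M(\mu,1)$ have at most $s$ set-ups. ∎

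**Example:** For $d=(3,2,1)$, $c=5$ and $h=2$, the values $H(1),H(2),H(3)$ are $4,1,0$. Hence $\delta_1=3$, $\delta_2=1$ and $s=2$. The efficient pairs are $(15,0)$, obtained for $0\le a\le 1/4$, and $(12,1)$, obtained for $1/4\le a<1$.

In [8] the results are expressed through *generalized solutions*, which are defined as follows. Let $B=\{t: 0\le t<T,\ d_{t+1}>0\}\cup\{T\}$ and $b=\min B$. For $M(c',h')$ put $f_b=0$ and

$$f_t=\min_{k\in B,\ k<t}\Big\{f_k+c'+h'\sum_{r=k+1}^t(r-k-1)d_r\Big\},\qquad t\in B,\ t>b. \tag{4}$$

A generalized solution is a choice of a minimizing index $k(t)$ for each such $t$. It generates a plan by tracing $T,k(T),k(k(T)),\dots$ back to $b$, where each step from $t$ to $k$ stands for the lot $x_{k+1}=D_t-D_k$. The translation into this language is the usual argument of Wagner and Whitin [11], included for completeness.

**Theorem 3:** *The plans generated by the generalized solutions of $M(c',h')$ are exactly its optimal solutions. Hence the generalized solutions of (3) for $0\le a<1$ generate all efficient solutions and no others.*

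**Proof:** Let $x_t>0$ in an optimal solution. If $y_{t-1}>0$, a small amount can be moved from the preceding lot to period $t$. If $d_t=0$, then $t<T$ and the whole lot can be postponed by one period. Either change lowers the stock without adding a set-up, so $y_{t-1}=0$ and $d_t>0$.

Thus every optimal solution corresponds to an increasing path from $b$ to $T$ in $B$. Conversely, every such path gives a plan, whose cost is the sum of the arc lengths appearing in (4). So the optimal solutions are the shortest paths, and tracing minimizing indices yields one of them. Every initial part of a shortest path is itself shortest. Its arcs therefore supply minimizing indices in (4), and these can be completed arbitrarily to a generalized solution. The second statement follows from Theorem 1. ∎

**Remark:** Theorems 1 and 3 contain Theorem 7 of [8] and the concluding claim of that paper, that a complete set of efficient solutions is obtained from (3). Theorem 2(iii), read with Theorems 2(i) and 3, gives its Theorems 8 and 9. For Theorem 8, note that every efficient solution minimizing $F_1$ has the same two values as $X^s$. The stability results quoted in [8] are not needed at any point.
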